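# The Constant 2 in Accelerated Stochastic Mirror Descent Is Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

For objectives that are $\mu$-strongly convex relative to a distance generating function, the Lyapunov analysis of accelerated stochastic mirror descent (ASMD) gives the noise term $2\sigma^2/(\mu k)$ in every geometry. In Euclidean space the constant 2 can be improved. We show that no algorithm can improve it for all geometries. For the negative entropy on the $d$-dimensional simplex, we prove that
$$(1+o(1))\,\frac{2\sigma^2\log d}{\epsilon(\epsilon+\mu\log d)}$$
stochastic gradients are necessary and sufficient for accuracy $\epsilon$, whenever $d\to\infty$ and $\mu\ll\epsilon\ll\sigma$. The lower bound applies to all randomized algorithms. It extends to exact gradients, to smooth objectives and to time-varying noise. For a fixed smooth geometry and $k\to\infty$, the optimal constant is at most $2-2\alpha^2/(1+\alpha)^2$, where $\alpha$ is the symmetry coefficient of the Bregman divergence, and its supremum over such geometries is exactly 2.

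## 1. Introduction

Consider the problem
$$\min_{\mathbf x\in\mathcal X} f(\mathbf x)=\mu h(\mathbf x)+g(\mathbf x),\tag{1.1}$$
where $h$ is a known distance generating function, $\mu\ge0$, and $g$ is an unknown convex function. Convexity of $g$ says exactly that $f$ is $\mu$-strongly convex relative to $h$. We take $h$ to be 1-strongly convex with respect to a norm. For a general modulus $\mu_h$, replace $(h,\mu)$ by $(h/\mu_h,\mu\mu_h)$.

Xu, Wang & Gu (2018) model ASMD for (1.1) by the dynamics
$$\mathrm d\boldsymbol X_t=\dot\beta_t\big(\nabla h^*(\boldsymbol Y_t)-\boldsymbol X_t\big)\mathrm dt,\qquad \mathrm d\boldsymbol Y_t=-\dot\beta_t\Big(\boldsymbol Y_t\,\mathrm dt+\frac{\nabla g(\boldsymbol X_t)\,\mathrm dt+\boldsymbol\sigma_t\,\mathrm d\boldsymbol B_t}{\mu}\Big).\tag{1.2}$$
With the scaling $e^{\beta_t}=t^2$, their Lyapunov function yields the noise term $2\sigma^2/(\mu t)$. Their implicit discretization, with weights $k(k+1)/2$, has the same constant. Their explicit three-sequence method has a larger one.

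This constant looks like an artifact of the proof. The classical lower bound constructions give $1/2$, and Euclidean methods can do better than 2. However, the Euclidean improvements use the symmetry of the squared distance, which the analysis of (1.2) never does. We therefore ask:

*Is the constant 2 slack in the Lyapunov argument, or is it the true cost of working with a mirror map?*

We show that it is the true cost, and that the negative entropy already incurs it.

**Our Contributions:**

- We determine the oracle complexity of (1.1) for the negative entropy up to a factor $1+o(1)$, in the range $\mu\ll\epsilon\ll\sigma$. One formula covers the convex rate $2\sigma^2\log d/\epsilon^2$, the strongly convex rate $2\sigma^2/(\mu\epsilon)$, and the transition between them. The transition is where entropic regularization is normally used, with $\mu\asymp\epsilon/\log d$.
- For smooth $g$ and noise variances $\sigma_1^2,\dots,\sigma_k^2$, we find the minimax risk in the noise-dominated regime. It depends on the noise only through $\sum_t\sigma_t^{-2}$, and a reweighted discretization of (1.2) attains it.
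- For a fixed smooth $h$, as assumed by Xu et al. (2018) for their explicit methods, we show that the long-run constant is always below 2 and can be arbitrarily close to 2. It can approach 2 only if the Bregman divergence becomes arbitrarily asymmetric.

Section 2 discusses earlier work and Section 3 states the results. Section 4 proves the lower bounds for the entropy, and Section 5 gives matching algorithms. Section 6 treats fixed geometries, and Section 7 concludes.

**Notation** We write $\|\cdot\|_*$ for the dual norm and $D_h$ for the Bregman divergence. The mirror map is $\nabla h^*(\mathbf y)=\operatorname{argmax}_{\mathbf x\in\mathcal X}\{\langle\mathbf y,\mathbf x\rangle-h(\mathbf x)\}$. The probability simplex in $\mathbb R^d$ is $\Delta_d$, and $H(\mathbf x)=\sum_jx_j\log(dx_j)\in[0,\log d]$ is the shifted negative entropy. A minimizer of $f$ is denoted by $\mathbf x^*$, and the *gap* at $\mathbf x$ is $f(\mathbf x)-f(\mathbf x^*)$. Asymptotic statements hold along every sequence of parameters that satisfies their hypotheses.

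## 2. Related Work

Linearly increasing weights give the constant 2 for subgradient methods (Lacoste-Julien et al., 2012) and for mirror descent and dual averaging (Nedić & Lee, 2014; Ito, 2015; Lu, 2017). Accelerated stochastic methods attain the same order with larger constants (Ghadimi & Lan, 2012; Chen et al., 2012). Lower bounds of this order are classical (Nemirovski & Yudin, 1983; Agarwal et al., 2012), but they do not match the constant.

Sharp constants have mostly been studied in Euclidean space (Drori & Teboulle, 2016; Drori & Taylor, 2022). The closest work to ours is Zhu et al. (2026). For strongly convex $f$ with subgradients bounded by $G$, they show that optimally averaged projected subgradient descent has worst-case gap $(\pi^2/8+o(1))G^2/(\mu k)$. Our results rule out a comparable improvement for general mirror maps. To our knowledge, no sharp constant was previously known for (1.1) with $\mu>0$ in a non-Euclidean geometry.

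For $\mu=0$, random sign matrices give the sharp regret constant on the simplex (Cesa-Bianchi et al., 1997) and lower bounds for packing and covering (Klein & Young, 2015). Under relative smoothness, Dragomir et al. (2022) proved that mirror descent is optimal for a specially built $h$, and Aguirre & Ostrovskii (2026) ruled out acceleration for the entropy.

We borrow several standard devices:

- a locally smoothed maximum with decreasing offsets (Guzmán & Nemirovski, 2015);
- the argument that a randomized algorithm learns one hidden vector per query (Woodworth & Srebro, 2016);
- Bernoulli masking of gradients (Arjevani et al., 2023);
- truncation of likelihood ratios in importance sampling (Chatterjee & Diaconis, 2018).

The new ingredient is a tilt of each piece of the maximum by the *running maximum of a log-likelihood ratio*. Our upper bounds follow the usual analysis of dual averaging (Tseng, 2008; Xiao, 2010; Nesterov & Shikhman, 2015), with weights chosen to match the lower bound.

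## 3. Minimax Rates for Mirror Descent

### 3.1. Preliminaries

**Definition 3.1.** A *geometry* consists of a compact convex set $\mathcal X\subset\mathbb R^d$, a norm, and a continuous 1-strongly convex function $h$ with $\min_{\mathcal X}h=0$. It is *smooth* if $\nabla h$ is Lipschitz on $\mathcal X$. In that case its *symmetry coefficient* (Bauschke et al., 2017) is
$$\alpha=\inf_{\mathbf x\ne\mathbf x'}\frac{D_h(\mathbf x,\mathbf x')}{D_h(\mathbf x',\mathbf x)}.$$

If $\nabla h$ is $L_h$-Lipschitz, then $\alpha\ge1/L_h>0$. By Pinsker's inequality, $(\Delta_d,\|\cdot\|_1,H)$ is a geometry, which we call *entropic*.

An algorithm makes $k$ adaptive queries in $\mathcal X$ and outputs a point of $\mathcal X$. It may be randomized, and it knows the geometry and all parameters. Since $h$ is known, we describe oracles in terms of $g$.

**Definition 3.2.** We consider three classes of instances. Expectations are conditional on the past, and $\mathbf x_t$ is the $t$-th query.

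- **(E)** The oracle returns $g(\mathbf x_t)$ and a subgradient $G_t$ with $\|G_t\|_*\le\sigma$.
- **(M)** The oracle returns $G_t$ with $\mathbb EG_t\in\partial g(\mathbf x_t)$ and $\mathbb E\|G_t\|_*^2\le\sigma^2$.
- **(V)** The function $g$ is $L$-smooth, meaning that $\nabla g$ is $L$-Lipschitz. The oracle returns an unbiased $G_t$ with $\mathbb E\|G_t-\nabla g(\mathbf x_t)\|_*^2\le\sigma_t^2$.

Let $N_{\rm E}(\epsilon)$ and $N_{\rm M}(\epsilon)$ be the least $k$ for which some algorithm has expected gap at most $\epsilon$ on every instance of (E) and (M), respectively. Let $\mathrm{Risk}_k$ be the minimax expected gap on (V). We write
$$S_t=\sum_{i\le t}\sigma_i^{-2},\qquad S=S_k,\qquad \sigma_{\min}=\min_{t\le k}\sigma_t,$$
with $\sigma_t=\sigma$ in (E) and (M).

### 3.2. The Constant Suggested by the Dynamics

The following calculation motivates our weights and is not used in the proofs. Put $A_t=e^{\beta_t}$ and suppose that $\operatorname{tr}(\boldsymbol\sigma_t^\top\nabla^2h^*\boldsymbol\sigma_t)\le\sigma_t^2$. At time $T$, the noise term in Theorem 4.1 of Xu et al. (2018) is at most
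$$\frac1{2\mu A_T}\int_0^T\frac{\sigma_t^2\dot A_t^2}{A_t}\,\mathrm dt.\tag{3.1}$$
For $A_0=0$, the Cauchy–Schwarz inequality shows that the minimum of (3.1) is $2/(\mu\int_0^T\sigma_t^{-2}\mathrm dt)$. It is attained when $\sqrt{A_t}$ is proportional to $\int_0^t\sigma_s^{-2}\mathrm ds$. So no choice of scaling function brings this bound below the constant 2.

### 3.3. Main Results

Define
$$S^\star(\epsilon)=\frac{2\log d}{\epsilon(\epsilon+\mu\log d)}.$$

**Theorem 3.3.** In the entropic geometry, suppose that $d\to\infty$, $\mu/\epsilon\to0$ and $\epsilon/\sigma\to0$. Then
$$N_{\rm M}(\epsilon)=(1+o(1))\,\sigma^2S^\star(\epsilon).$$
If in addition $\log(\sigma/\epsilon)=o(\log d)$, the same formula holds for $N_{\rm E}(\epsilon)$.

**Remark 3.4.** When also $\epsilon\ll\mu\log d$, the complexity is $(2+o(1))\sigma^2/(\mu\epsilon)$. For the standard regularization level $\mu=\epsilon/\log d$, it is $(1+o(1))\sigma^2\log d/\epsilon^2$, exactly half that of the unregularized problem.

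**Theorem 3.5.** In the entropic geometry, define $\epsilon>0$ by $S^\star(\epsilon)=S$. Suppose that $d\to\infty$, $\mu/\epsilon\to0$, $\epsilon/\sigma_{\min}\to0$, and
$$L\ge\epsilon\log^7d,\qquad \frac{L\log d}{(S\sigma_{\min}^2)^2}=o(\epsilon).$$
Then $\mathrm{Risk}_k=(1+o(1))\epsilon$.

**Remark 3.6.** For constant noise $S\sigma_{\min}^2=k$, so the last hypothesis says that the accelerated term $L\log d/k^2$ is negligible.

Xu et al. (2018) also consider growing noise $\sigma_t=\sigma t^q$ with $0\le q<1/2$. When $\epsilon\ll\mu\log d$, Theorem 3.5 gives the risk $(2+o(1))(1-2q)\sigma^2/(\mu k^{1-2q})$. This is $1-4q^2$ times the value of (3.1) at $A_t=t^2$.

The next theorem fixes the geometry and lets only $k$ grow.

**Theorem 3.7.** Let $\mu>0$ and $\sigma_t=\sigma>0$ be fixed.

(i) For every smooth geometry and every $L$,
$$\limsup_{k\to\infty}\frac{\mu k}{\sigma^2}\mathrm{Risk}_k\le2-\frac{2\alpha^2}{(1+\alpha)^2}.$$

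(ii) For every $\eta>0$ there are a smooth geometry, with the $\ell_1$ norm, and a number $\kappa$ such that, for all $L\ge\kappa\mu$,
$$\liminf_{k\to\infty}\frac{\mu k}{\sigma^2}\mathrm{Risk}_k\ge2-\eta.$$

## 4. Lower Bounds for the Negative Entropy

We first construct a hard family for exact gradients, normalized to have Lipschitz constant close to 1. We define it on the whole orthant $\mathbb R^d_+$, which Section 6 will need.

**Proposition 4.1.** Fix $\iota>0$, and let the parameters $(d,R,\mu,\epsilon)$ satisfy
$$R\to\infty,\qquad\epsilon\to0,\qquad\mu R=O(\epsilon),\qquad\log d\ge(1+\iota)R+9\log(1/\epsilon).\tag{4.1}$$
Put $N=2R/(\epsilon(\epsilon+\mu R))$ and $n=\lfloor N\rfloor$. There are a random convex function $g$ on $\mathbb R_+^d$ and a number $\zeta\to0$ with the following properties.

(a) $\|\nabla g\|_\infty\le1+\zeta$, and $g$ is $O(R^6\epsilon^{-9})$-smooth with respect to $\|\cdot\|_1$.

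(b) With probability at least $1-\zeta$, some $\mathbf x^\circ\in\Delta_d$ satisfies $\mu H(\mathbf x^\circ)+g(\mathbf x^\circ)\le-(1-\zeta)\epsilon$.

(c) Let a randomized algorithm evaluate $(g,\nabla g)$ at no more than $n-1$ points of $\mathbb R^d_+$ and output $m\mathbf v$, with $m\ge0$ and $\mathbf v\in\Delta_d$. With probability at least $1-\zeta$,
$$\mu mH(\mathbf v)+g(m\mathbf v)\ge-\zeta\epsilon(1+m).$$

### 4.1. The Construction

**Biases.** For $0\le t\le N$, let
$$\delta(t)=\Big(\frac1{\epsilon+\mu R}+\frac{\mu t}2\Big)^{-1}.$$
Then $\delta(N)=\epsilon$, $\delta'=-\mu\delta^2/2$ and $\int_0^N\delta^2=N\delta(0)\delta(N)=2R$. Put $\delta_i=\delta(i)$. Since $\delta$ is nonincreasing,
$$\epsilon\le\delta_i=O(\epsilon),\qquad\sum_{l=1}^n\frac{\delta_l^2}2\le R,\qquad\mu\sum_{l=i}^n\frac{\delta_l^2}2\le\frac{\mu\delta_i^2}2+\delta_i-\epsilon.\tag{4.2}$$

**Likelihood ratios.** Let $(\xi_{ij})$ be an $n\times d$ matrix of independent uniform signs. For each column $j$, define $\Lambda_{0j}=1$ and
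$$\Lambda_{ij}=\prod_{l\le i}(1+\delta_l\xi_{lj}),\qquad u_{ij}=\min\Big\{2R,\ \max_{0\le l<i}\log\Lambda_{lj}\Big\}.$$
The vector $\mathbf u_i=(u_{ij})_j$ has entries in $[0,2R]$, depends only on the rows before $i$, and is entrywise nondecreasing in $i$.

**Pieces.** Let $\gamma=\epsilon/(nR)$ and $\theta=\gamma^3$. Since $n\le2R/\epsilon^2$, we have $\theta\ge\epsilon^9/(8R^6)$. Also $n\le1/\gamma$ and $\gamma\to0$.

Let $c:\mathbb R_+\to\mathbb R_+$ have $c(0)=0$ and a derivative that equals 1 on $[0,\theta]$, decreases linearly to 0 on $[\theta,2\theta]$, and vanishes afterwards. Then $c$ is concave and $c(s)\le\min\{s,2\theta\}$. For $\mathbf x\in\mathbb R^d_+$, set $Z_i(\mathbf x)=\sum_j\xi_{ij}c(x_j)$ and
$$\ell_i(\mathbf x)=\sum_j\big(x_j-c(x_j)\big)-Z_i(\mathbf x)-\mu\langle\mathbf u_i,\mathbf x\rangle-4i\gamma(1+\|\mathbf x\|_1).\tag{4.3}$$
Each $\ell_i$ is convex, because $c(x_j)$ has coefficient $-(1+\xi_{ij})\le0$ and $\|\cdot\|_1$ is linear on the orthant. Finally, let
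$$g_t(\mathbf x)=\max_{\mathbf p\in\Delta_t}\Big\{\sum_{i\le t}p_i\ell_i(\mathbf x)-\frac\gamma2\|\mathbf p\|_2^2\Big\},\qquad g=g_n.$$
The function $g_t$ is convex and depends only on the first $t$ rows. Moreover,
$$\max_i\ell_i-\gamma/2\le g\le\max_i\ell_i.$$

**Remark 4.2.** The role of $\mathbf u_i$ is as follows. A point with correlation $\delta_i$ with every row has $H\approx R$. Without the tilts, the price $\mu R$ is charged against every piece. One is then led to $\delta_i=\epsilon+\mu R$ and to a chain of length $2R/(\epsilon+\mu R)^2\le1/(2\mu\epsilon)$, which is the classical constant.

The tilt $\mathbf u_i$ refunds the entropy spent on the rows before $i$. Taking a running maximum makes the refunds monotone, which keeps later pieces hidden. It benefits the algorithm by only $O(\mu\log R)$.

### 4.2. Proof of Proposition 4.1

All estimates below are uniform in $i$ and in the algorithm.

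*Part (a).* The entries of $\nabla\ell_i$ are $1-(1+\xi_{ij})c'(x_j)-\mu u_{ij}-4i\gamma$. Hence
$$\|\nabla\ell_i\|_\infty\le1+2\mu R+4n\gamma=1+O(\epsilon),$$
and $\nabla\ell_i$ is $(2/\theta)$-Lipschitz.

The maximizer $\mathbf p(\mathbf x)$ in the definition of $g$ is the Euclidean projection of $(\ell_i(\mathbf x)/\gamma)_i$ onto $\Delta_n$, and $\nabla g=\sum_ip_i\nabla\ell_i$. Projection is nonexpansive, so $\|\mathbf p(\mathbf x)-\mathbf p(\mathbf x')\|_1=O(n/\gamma)\|\mathbf x-\mathbf x'\|_1$. The smoothness constant of $g$ is therefore $O(n/\gamma+1/\theta)=O(R^6\epsilon^{-9})$.

*Part (b).* Consider one column and drop the index $j$. Let $\mathbb Q$ be the law with density $\Lambda_n$. Under $\mathbb Q$ the signs are independent with means $\delta_i$. Each term $\log(1+\delta_l\xi_l)$ has $\mathbb Q$-mean $(1+O(\epsilon^2))\delta_l^2/2$ and variance $O(\delta_l^2)$. Put $K_i=\mathbb E_{\mathbb Q}\log\Lambda_i$. By (4.2),
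$$K_i\le(1+o(1))R,\qquad\operatorname{Var}_{\mathbb Q}\log\Lambda_i=O(R),\qquad\mu(K_n-K_{i-1})\le\delta_i-\epsilon+o(\epsilon).\tag{4.4}$$

Let $\chi$ equal 1 up to $K_n+R^{2/3}$, equal 0 from $K_n+2R^{2/3}$ on, and be linear in between. Define
$$W=\Lambda_n\,\chi(\log\Lambda_n),\qquad\text{so that}\qquad 0\le W\le\overline W:=e^{K_n+2R^{2/3}}\le e^{(1+o(1))R}.$$
We need three expectations.

1. By Chebyshev's inequality, $\mathbb EW=\mathbb E_{\mathbb Q}\chi(\log\Lambda_n)=1-O(R^{-1/3})$.
2. Deleting the $i$-th summand of $\log\Lambda_n$ changes $\chi(\log\Lambda_n)$ by $O(\delta_iR^{-2/3})$ and makes it independent of $\xi_i$ under $\mathbb Q$. Thus
$$\mathbb E[W\xi_i]=\delta_i\,\mathbb EW+O(\delta_iR^{-2/3})=\delta_i+o(\epsilon).$$
3. We have $u_i\ge\min\{2R,\log\Lambda_{i-1}\}$ and $K_{i-1}\le2R$, so $\mathbb E_{\mathbb Q}u_i\ge K_{i-1}-O(\sqrt R)$. Thus
$$\mathbb E[Wu_i]\ge\mathbb E_{\mathbb Q}u_i-2R(1-\mathbb EW)\ge K_{i-1}-o(R).$$

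Each of the $2n+1$ variables $W$, $W\xi_i$ and $Wu_i/(2R)$ has variance at most $\overline W$. By Chebyshev's inequality, their averages over the $d$ columns are all within $\epsilon/R$ of their means, except with probability at most
$$\frac{(2n+1)\overline WR^2}{d\epsilon^2}=O\Big(\frac{R^3\overline W}{d\epsilon^4}\Big),$$
which tends to 0 by (4.1).

On this event, let $x_j^\circ=W_j/\sum_lW_l$. Eventually $x_j^\circ\le2\overline W/d\le\theta$, again by (4.1), so $c(x_j^\circ)=x_j^\circ$. Consequently
$$H(\mathbf x^\circ)\le\log(2\overline W)=K_n+o(R),\qquad Z_i(\mathbf x^\circ)\ge\delta_i-o(\epsilon),\qquad\langle\mathbf u_i,\mathbf x^\circ\rangle\ge K_{i-1}-o(R).$$
Since $\mu R=O(\epsilon)$, (4.3) and (4.4) give
$$\mu H(\mathbf x^\circ)+g(\mathbf x^\circ)\le\max_i\{\mu(K_n-K_{i-1})-\delta_i\}+o(\epsilon)\le-\epsilon+o(\epsilon).$$

*Part (c).* We may assume that there are exactly $n-1$ queries. Run the algorithm in an auxiliary experiment in which its $t$-th query $\mathbf x_t$ is answered using $g_t$. Call its output $\mathbf x_n$. Then $\mathbf x_t$ is independent of rows $t,\dots,n$.

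For a fixed $\mathbf x$, we have $\sum_jc(x_j)^2\le2\theta\|\mathbf x\|_1\le\theta(1+\|\mathbf x\|_1)^2/2$. By Hoeffding's inequality and a union bound, with probability at least $1-2n^2e^{-1/\gamma}=1-o(1)$,
$$|Z_i(\mathbf x_t)|\le\gamma(1+\|\mathbf x_t\|_1)\qquad\text{for all }1\le t\le i\le n.\tag{4.5}$$

Assume (4.5). For $i>t$, the inequality $\mathbf u_i\ge\mathbf u_t$ and (4.3) give $\ell_i(\mathbf x_t)\le\ell_t(\mathbf x_t)-2\gamma$. The projection $\mathbf p(\mathbf x_t)$ has the form $p_i=(\ell_i(\mathbf x_t)/\gamma-s)_+$ for some $s$, and $p_t\le1$. Hence $p_i=0$ for all $i>t$. So $g$ and $g_t$ have the same value and gradient at $\mathbf x_t$. By induction on $t$, the auxiliary run coincides with the true run.

It remains to bound the objective at the output. Within a column, $(\Lambda_i)$ is a nonnegative martingale of mean 1. Doob's inequality gives $\mathbb P(\max_i\Lambda_i\ge y)\le1/y$, and hence
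$$\mathbb E\,e^{u_n}\le1+\int_1^{e^{2R}}\frac{\mathrm dy}y=1+2R.$$
By Markov's inequality, $d^{-1}\sum_je^{u_{nj}}\le R^2$ with probability $1-O(1/R)$. On that event, the Gibbs variational inequality gives
$$\langle\mathbf u_n,\mathbf v\rangle\le H(\mathbf v)+2\log R\qquad\text{for all }\mathbf v\in\Delta_d.$$

Write $\mathbf x_n=m\mathbf v$. The first sum in (4.3) is nonnegative, so (4.5) yields
$$g(\mathbf x_n)\ge\ell_n(\mathbf x_n)-\frac\gamma2\ge-\mu mH(\mathbf v)-2\mu m\log R-(4n+2)\gamma(1+m).$$
Both $\mu\log R$ and $n\gamma$ are $o(\epsilon)$, which proves (c). □

### 4.3. From Exact to Stochastic Gradients

Suppose that $\|\nabla g\|_\infty\le M'\le\sigma_{\min}$. The *masked oracle* draws independent $b_t\sim\mathrm{Bernoulli}(\pi_t)$, with $\pi_t=M'^2/\sigma_t^2$, and returns
$$G_t=b_t\nabla g(\mathbf x_t)/\pi_t.$$
It is unbiased, and both its second moment and its variance are at most $\sigma_t^2$.

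The number $\sum_tb_t$ of informative answers has mean $M'^2S$ and variance at most $M'^2S$. Any algorithm that uses this oracle can be simulated with $n-1$ exact queries, except on the event $\sum_tb_t\ge n$.

**Corollary 4.3.** Fix $\eta\in(0,1)$. Suppose that $d\to\infty$, $\mu/\epsilon\to0$, $\epsilon/\sigma_{\min}\to0$ and $S\le(1-\eta)S^\star(\epsilon)$. Eventually, every algorithm has expected gap greater than $\epsilon$ on some entropic instance with a masked oracle and an $(\epsilon\log^7d)$-smooth $g$. If $\sigma_t=\sigma$ and $\log(\sigma/\epsilon)=o(\log d)$, every algorithm also has expected gap greater than $\epsilon$ on some instance of (E).

*Proof.* Choose $\iota>0$ with $(1+\iota)^6(1-\eta)<1$, and set
$$\epsilon'=(1+\iota)\epsilon,\qquad R=\min\Big\{\frac{\log d}{(1+\iota)^2},\frac\epsilon{\iota\mu}\Big\}.$$
For the masked oracle take $M=\min\{\sigma_{\min}/(1+\iota),\ \epsilon(\log d)^{1/11}\}$. For (E) take $M=\sigma/(1+\iota)$. In both cases $\epsilon/M\to0$ and $\log(M/\epsilon)=o(\log d)$, so $(d,R,\mu/M,\epsilon'/M)$ satisfies (4.1).

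Multiply the function from Proposition 4.1 by $M$. Its gradients are bounded by $M'=(1+\zeta)M\le\sigma_{\min}$. Since $\epsilon'/R+\mu\le(1+\iota)^3(\epsilon/\log d+\mu)$,
$$n+1\ge\frac{2M^2}{\epsilon'(\epsilon'/R+\mu)}\ge\frac{M^2S^\star(\epsilon)}{(1+\iota)^4}.$$

In the masked case it follows that $\limsup M'^2S/n<1$. As $n\to\infty$, Chebyshev's inequality gives $\sum_tb_t\le n-1$ with probability $1-o(1)$. The smoothness constant is $O(\epsilon R^6(M/\epsilon)^{10})=o(\epsilon\log^7d)$. In case (E), $k=(1+\iota)^2M^2S\le n-1$ eventually.

Parts (b) and (c), with $m=1$, now show that the gap is at least $(1-3\zeta)\epsilon'$ with probability $1-o(1)$. The gap is nonnegative, so its expectation eventually exceeds $\epsilon$. The same is then true for at least one sign matrix. □

## 5. Optimally Weighted ASMD Algorithms

Let $R>0$ be a known upper bound on $h(\mathbf x^*)$. Define $\bar\epsilon>0$, $w$ and a weight function $A$ by
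$$\bar\epsilon(\bar\epsilon+\mu R)=\frac{2R}S,\qquad w=\bar\epsilon+\mu R,\qquad A(s)=ws+\frac{\mu w^2s^2}4.$$
Direct substitution gives
$$1+\mu A(s)=\Big(1+\frac{\mu ws}2\Big)^2,\qquad A'=w\sqrt{1+\mu A},\qquad R+\frac{w^2S}2=\bar\epsilon A(S).\tag{5.1}$$

---

**Algorithm 1** Weighted ASMD

1. **Input:** weights $0=A_0<A_1<\dots<A_k$. Put $a_t=A_t-A_{t-1}$ and $B_t=1+\mu A_t$.
2. Set $\mathbf y_0=\mathbf 0$ and $\bar{\mathbf x}_0=\mathbf z_0=\nabla h^*(\mathbf 0)$.
3. **for** $t=1$ to $k$ **do**
4. &emsp; Query $G_t$ at $\mathbf x_t=(A_{t-1}\bar{\mathbf x}_{t-1}+a_t\mathbf z_{t-1})/A_t$.
5. &emsp; Set $\mathbf y_t=(B_{t-1}\mathbf y_{t-1}-a_tG_t)/B_t$ and $\mathbf z_t=\nabla h^*(\mathbf y_t)$.
6. &emsp; *Option I:* $\bar{\mathbf x}_t=\mathbf x_t$. *Option II:* $\bar{\mathbf x}_t=(A_{t-1}\bar{\mathbf x}_{t-1}+a_t\mathbf z_t)/A_t$.
7. **Output:** $\bar{\mathbf x}_k$.

---

Up to the choice of weights, Option I is the hybrid discretization of (1.2) in Xu et al. (2018). Option II adds a third sequence.

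**Lemma 5.1.** Under either option,
$$\sum_{t=1}^k\Big[a_t\big(\langle G_t,\mathbf z_t-\mathbf x^*\rangle+\mu h(\mathbf z_t)-\mu h(\mathbf x^*)\big)+\frac{B_{t-1}}2\|\mathbf z_t-\mathbf z_{t-1}\|^2\Big]\le h(\mathbf x^*).$$

*Proof.* The point $\mathbf z_t$ minimizes the $B_t$-strongly convex function $\Psi_t=\sum_{i\le t}a_i\langle G_i,\cdot\rangle+B_th$. Hence
$$\Psi_t(\mathbf z_t)\ge\Psi_{t-1}(\mathbf z_{t-1})+\frac{B_{t-1}}2\|\mathbf z_t-\mathbf z_{t-1}\|^2+a_t\big(\langle G_t,\mathbf z_t\rangle+\mu h(\mathbf z_t)\big).$$
Sum over $t$, and use $\Psi_0(\mathbf z_0)=0$ and $\Psi_k(\mathbf z_k)\le\Psi_k(\mathbf x^*)$. □

Below, $\mathbf g_t$ denotes the conditional mean of $G_t$.

### 5.1. Two Sequences and Bounded Second Moments

**Proposition 5.2.** Consider class (M) in the entropic geometry. Take $R=\min\{\log d,2\sigma/\mu\}$ and $A_t=A(S_t)$. Then Option I has expected gap at most $(1+\rho)^2\bar\epsilon$, where $\rho=\mu w/\sigma^2$.

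*Proof.* The simplex has diameter 2. So $f(\mathbf x^*)\le f(\mathbf z_0)$ gives $\mu H(\mathbf x^*)\le2\sigma$, and $\Psi_t(\mathbf z_t)\le\Psi_t(\mathbf z_0)$ gives $B_t\mathbb EH(\mathbf z_t)\le2\sigma A_t$. Thus $H(\mathbf x^*)\le R$ and $\mathbb EH(\mathbf z_t)\le R$.

By convexity,
$$A_tg(\bar{\mathbf x}_t)-A_{t-1}g(\bar{\mathbf x}_{t-1})-a_tg(\mathbf x^*)\le a_t\langle\mathbf g_t,\mathbf z_{t-1}-\mathbf x^*\rangle,\qquad A_kH(\bar{\mathbf x}_k)\le\sum_ta_tH(\mathbf z_{t-1}).$$
Sum the first inequality and take expectations, which lets us replace $\mathbf g_t$ by $G_t$. Lemma 5.1 and Young's inequality then give
$$A_k\,\mathbb E[f(\bar{\mathbf x}_k)-f(\mathbf x^*)]\le R+\sum_t\frac{a_t^2\sigma^2}{2B_{t-1}}+\mu\sum_ta_t\,\mathbb E[H(\mathbf z_{t-1})-H(\mathbf z_t)].$$

By (5.1), $a_t\le w\sigma^{-2}\sqrt{B_t}$ and $B_t\le(1+\rho/2)^2B_{t-1}$. So the first two terms total at most $(1+\rho/2)^2\bar\epsilon A_k$.

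The $a_t$ are nondecreasing and $H(\mathbf z_0)=0$, so summation by parts bounds the last term by $\mu a_kR$. Since $A(s)/s^2$ is decreasing, $a_k\le2A_k/k$. Finally, $2\mu R/k=\rho\bar\epsilon$ and $(1+\rho/2)^2+\rho\le(1+\rho)^2$. □

*Proof of Theorem 3.3.* Corollary 4.3 gives both lower bounds. For the upper bound, fix $\eta>0$ and take $k=\lceil(1+\eta)\sigma^2S^\star(\epsilon)\rceil$. Since $R\le\log d$,
$$\bar\epsilon\Big(\frac{\bar\epsilon}{\log d}+\mu\Big)\le\frac2S\le\frac{\epsilon}{1+\eta}\Big(\frac\epsilon{\log d}+\mu\Big),$$
so $\bar\epsilon\le\epsilon/\sqrt{1+\eta}$. Also $\rho\le\mu(\epsilon+2\sigma)/\sigma^2\to0$. By Proposition 5.2, eventually $N_{\rm E}(\epsilon)\le N_{\rm M}(\epsilon)\le k$. □

### 5.2. Three Sequences and Bounded Variances

To keep the smoothness term accelerated, we slow down the first few weights.

**Proposition 5.3.** Consider class (V) in any geometry with $h(\mathbf x^*)\le R$. Suppose that
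$$\tau:=\Big(\frac{(L+\mu)R}{\bar\epsilon\,(S\sigma_{\min}^2)^2}\Big)^{1/3}\in\Big(0,\frac18\Big].$$
Let $\varphi(s)=\sqrt{s^2+\tau^2S^2}-\tau S$ and $A_t=A(\varphi(S_t))$. Then Option II has expected gap at most $\bar\epsilon/(1-4\tau)$. The same holds if $h$ is random, is determined before the run, and satisfies only $\mathbb Eh(\mathbf x^*)\le R$.

*Proof.* We have $\bar{\mathbf x}_t-\mathbf x_t=(a_t/A_t)(\mathbf z_t-\mathbf z_{t-1})$. Smoothness and convexity of $g$ give
$$A_tg(\bar{\mathbf x}_t)\le A_{t-1}g(\bar{\mathbf x}_{t-1})+a_tg(\mathbf x^*)+a_t\langle\mathbf g_t,\mathbf z_t-\mathbf x^*\rangle+\frac{La_t^2}{2A_t}\|\mathbf z_t-\mathbf z_{t-1}\|^2.$$
Also $A_kh(\bar{\mathbf x}_k)\le\sum_ta_th(\mathbf z_t)$. Sum over $t$ and apply Lemma 5.1. The terms $\langle\mathbf g_t-G_t,\mathbf z_{t-1}-\mathbf x^*\rangle$ have mean zero, so Young's inequality gives
$$A_k\,\mathbb E[f(\bar{\mathbf x}_k)-f(\mathbf x^*)]\le\mathbb Eh(\mathbf x^*)+\sum_t\frac{a_t^2\sigma_t^2}{2(B_{t-1}-La_t^2/A_t)},\tag{5.2}$$
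provided the denominators are positive. We now bound them.

The function $\varphi$ is convex and increasing, with $\varphi'\le1$ and $\varphi'^2\le2\varphi/(\tau S)$. Hence
$$a_t\le\sigma_t^{-2}w\sqrt{B_t}\,\varphi'(S_t).$$
The definition of $\tau$ can be rewritten as $(L+\mu)w/(S\sigma_{\min}^4)=2\tau^3$. Together with $A_t\ge w\varphi(S_t)$, this gives $La_t^2/A_t\le4\tau^2B_t$.

Next, since $1+x/2\ge\sqrt{2x}$ for $x\ge0$,
$$\frac{\mathrm d}{\mathrm ds}\log\big(1+\mu A(\varphi(s))\big)=\frac{\mu w\varphi'}{1+\mu w\varphi/2}\le\sqrt{\frac{\mu w}{\tau S}}.$$
So $\log(B_t/B_{t-1})\le\sqrt2\,\tau$, and
$$B_{t-1}-\frac{La_t^2}{A_t}\ge(1-\sqrt2\,\tau-4\tau^2)B_t\ge(1-2\tau)B_t.$$

By (5.1), the right side of (5.2) is at most $\bar\epsilon A(S)/(1-2\tau)$. Finally, $A_k\ge A((1-\tau)S)\ge(1-\tau)^2A(S)$, and $(1-2\tau)(1-\tau)^2\ge1-4\tau$. □

*Proof of Theorem 3.5.* With $R=\log d$ we have $\bar\epsilon=\epsilon$ and $\tau\to0$, so Proposition 5.3 gives the upper bound. For each fixed $\eta\in(0,1)$ we have $S\le(1-\eta)S^\star((1-\eta)\epsilon)$. Corollary 4.3, applied at accuracy $(1-\eta)\epsilon$, gives the lower bound. □

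## 6. The Long Run in a Fixed Geometry

### 6.1. Symmetry Improves the Constant

*Proof of Theorem 3.7(i).* The algorithm has two phases. The first uses the inequality
$$f(\mathbf x)-f(\mathbf x^*)\ge\mu D_h(\mathbf x,\mathbf x^*)\ge\alpha\mu D_h(\mathbf x^*,\mathbf x).\tag{6.1}$$
Let $\lambda_t=2/((1+\alpha)\mu t)$. Starting from a fixed index at which $L\lambda_t<1$, iterate
$$\mathbf x_{t+1}=\operatorname*{argmin}_{\mathbf x\in\mathcal X}\big\{\lambda_t\langle G_t,\mathbf x\rangle+\lambda_t\mu h(\mathbf x)+D_h(\mathbf x,\mathbf x_t)\big\}.$$
The optimality condition gives
$$\lambda_t\big(\langle G_t,\mathbf x_{t+1}-\mathbf x^*\rangle+\mu h(\mathbf x_{t+1})-\mu h(\mathbf x^*)\big)\le D_h(\mathbf x^*,\mathbf x_t)-D_h(\mathbf x_{t+1},\mathbf x_t)-(1+\lambda_t\mu)D_h(\mathbf x^*,\mathbf x_{t+1}).$$
Smoothness and convexity give
$$g(\mathbf x_{t+1})-g(\mathbf x^*)\le\langle\mathbf g_t,\mathbf x_{t+1}-\mathbf x^*\rangle+\frac L2\|\mathbf x_{t+1}-\mathbf x_t\|^2.$$

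Put $r_t=\mathbb ED_h(\mathbf x^*,\mathbf x_t)$. Combining these two inequalities with (6.1) and Young's inequality yields
$$\Big(1+\frac2t\Big)r_{t+1}\le r_t+\frac{\lambda_t^2\sigma^2}{2(1-L\lambda_t)}.$$
Multiply by $t(t+1)$ and telescope. Since $D_h$ is bounded on $\mathcal X$, we obtain, uniformly over instances,
$$r_t\le\frac{(2+o(1))\sigma^2}{(1+\alpha)^2\mu^2t}.$$

Now let $\epsilon\to0$ and put $R=\epsilon/(\alpha\mu)$. After
$$k_1=(2+o(1))\frac{\alpha\sigma^2}{(1+\alpha)^2\mu\epsilon}$$
queries, the first phase has produced a point $\tilde{\mathbf x}$ with $\mathbb ED_h(\mathbf x^*,\tilde{\mathbf x})\le R$.

In the second phase, replace $h$ by $D_h(\cdot,\tilde{\mathbf x})$, which changes $g$ by a known affine function. Apply Proposition 5.3 with
$$k_2=\Big\lceil\frac{2\sigma^2}{(1+\alpha)\mu\epsilon}\Big\rceil$$
queries. Then $\bar\epsilon=(1+o(1))\epsilon$ and $\tau\to0$, so the expected gap is at most $(1+o(1))\epsilon$. The claim follows from
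$$\frac\alpha{(1+\alpha)^2}+\frac1{1+\alpha}=1-\frac{\alpha^2}{(1+\alpha)^2}.\qquad\square$$

### 6.2. A Geometry That Looks Entropic at Every Scale

*Proof of Theorem 3.7(ii).* It suffices to obtain the constant $2-O(\eta)$ for small $\eta$.

**One hard family.** Apply Proposition 4.1 along a sequence with $\mu R=\epsilon/\eta$. Fix a tuple $(d,R,\mu_0,\epsilon_0)$ far enough along it that $\zeta\le\eta$ and $n\ge\eta^{-3}$. Then
$$n\ge\frac{2(1-2\eta)}{\mu_0\epsilon_0}.$$
Let $L_0$ be the smoothness bound for the corresponding random function $g$.

**The geometry.** For $p\in(1,2]$, put $T=1/(p-1)$ and
$$h_p(\mathbf x)=\frac T2\,d^{2(p-1)/p}\|\mathbf x\|_p^2.$$
The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). By Hölder's inequality, $h_p$ is therefore 1-strongly convex with respect to $\|\cdot\|_1$. As $p\to1$, uniformly over $\mathbf v\in\Delta_d$,
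$$h_p(\mathbf v)=\frac T2\Big(\sum_jv_j(dv_j)^{p-1}\Big)^{2/p}=\frac T2+H(\mathbf v)+o(1).$$

Let $h$ be $1+\nu d$ times the Euclidean Moreau envelope of $h_p$ on $\mathbb R^d$, with parameter $\nu>0$. The conjugate of the envelope is $h_p^*+\frac\nu2\|\cdot\|_2^2$, which is $(1+\nu d)$-smooth with respect to $\|\cdot\|_\infty$. So $h$ is 1-strongly convex with respect to $\|\cdot\|_1$. It is also smooth and 2-homogeneous, and it tends to $h_p$ uniformly on $\Delta_d$ as $\nu\to0$.

For every sufficiently large $T$, we can thus choose $\nu$ so that, for $m\ge0$ and $\mathbf v\in\Delta_d$,
$$h(m\mathbf v)=m^2\big(T/2+H(\mathbf v)+e(\mathbf v)\big),\qquad\mu_0|e(\mathbf v)|\le\eta\epsilon_0.$$
Take $\mathcal X=\{\mathbf x\ge\mathbf0:\|\mathbf x\|_1\le1\}$.

**The gap at unit scale.** On the orthant, define $F(\mathbf x)=\mu_0h(\mathbf x)+g(\mathbf x)-\mu_0T(\|\mathbf x\|_1-\frac12)$. Then
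$$F(m\mathbf v)=\frac{\mu_0T}2(m-1)^2+\mu_0m^2\big(H(\mathbf v)+e(\mathbf v)\big)+g(m\mathbf v).$$
On the event in Proposition 4.1(b), $F(\mathbf x^\circ)\le-(1-2\eta)\epsilon_0$. On the event in (c), the output satisfies
$$F(m\mathbf v)\ge\frac{\mu_0T}2(m-1)^2+\mu_0(m^2-m)H(\mathbf v)-\eta\epsilon_0(1+m+m^2).$$
The last two terms total at least $-3\eta\epsilon_0-C(|m-1|+|m-1|^2)$, where $C$ does not depend on $T$. Fix $T$ so large that the right side is at least $-4\eta\epsilon_0$ for all $m$ and $\mathbf v$. The geometry is now fixed, and on both events the value of $F$ at the output exceeds $F(\mathbf x^\circ)$ by at least $(1-6\eta)\epsilon_0$.

**Rescaling.** For $s\in(0,1]$, consider $f(\mathbf x)=(\mu/\mu_0)s^2F(\mathbf x/s)$ on $\mathcal X$, which contains $s\mathbf x^\circ$. By homogeneity, $f-\mu h$ is convex and $\kappa\mu$-smooth, where $\kappa=L_0/\mu_0$ does not depend on $s$.

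The function $f-\mu h$ is the sum of a known affine function and a function whose gradients are bounded by $M'=(1+\eta)\mu s/\mu_0$. Let the oracle return the gradient of the first exactly and mask that of the second.

Given $k$, choose $s$ so that $kM'^2/\sigma^2=(1-\eta)n$. For large $k$ we have $s\le1$ and $M'\le\sigma$. By Chebyshev's inequality, $\mathbb P(\sum_tb_t\ge n)\le1/(\eta^2n)\le\eta$. Hence, with probability at least $1-3\eta$, the gap is at least
$$(1-6\eta)\frac{\mu s^2\epsilon_0}{\mu_0}=\frac{(1-6\eta)(1-\eta)}{(1+\eta)^2}\cdot n\mu_0\epsilon_0\cdot\frac{\sigma^2}{\mu k}\ge(2-O(\eta))\frac{\sigma^2}{\mu k}.\qquad\square$$

## 7. Conclusions

The constant 2 in the Lyapunov bound for the ASMD dynamics is the best constant that any algorithm can guarantee across mirror maps. The negative entropy attains it, because a monotone envelope of its log-likelihood ratios costs only a logarithmic amount of entropy. Any uniform symmetry of the Bregman divergence allows a strictly smaller constant.

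Two questions remain open. We have not determined the entropic constant when $\epsilon=O(\mu)$, and we do not claim that the dependence on $\alpha$ in Theorem 3.7(i) is sharp.

## References

Agarwal, A., Bartlett, P. L., Ravikumar, P., and Wainwright, M. J. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory*, 2012.

Aguirre, J. M. and Ostrovskii, D. M. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

Arjevani, Y., Carmon, Y., Duchi, J. C., Foster, D. J., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Ball, K., Carlen, E. A., and Lieb, E. H. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

Bauschke, H. H., Bolte, J., and Teboulle, M. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 2017.

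Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., and Warmuth, M. K. How to use expert advice. *Journal of the ACM*, 1997.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

Chen, X., Lin, Q., and Peña, J. Optimal regularized dual averaging methods for stochastic optimization. In *NeurIPS*, 2012.

Dragomir, R.-A., Taylor, A. B., d'Aspremont, A., and Bolte, J. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 2022.

Drori, Y. and Taylor, A. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 2022.

Drori, Y. and Teboulle, M. An optimal variant of Kelley's cutting-plane method. *Mathematical Programming*, 2016.

Ghadimi, S. and Lan, G. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 2012.

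Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

Ito, M. New results on subgradient methods for strongly convex optimization problems with a unified analysis. arXiv:1504.03534, 2015.

Klein, P. and Young, N. E. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

Lacoste-Julien, S., Schmidt, M., and Bach, F. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

Lu, H. "Relative-continuity" for non-Lipschitz non-smooth convex optimization using stochastic (or deterministic) mirror descent. arXiv:1710.04718, 2017.

Nedić, A. and Lee, S. On stochastic subgradient mirror-descent algorithm with weighted averaging. *SIAM Journal on Optimization*, 2014.

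Nemirovski, A. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. and Shikhman, V. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 2015.

Tseng, P. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research*, 2010.

Xu, P., Wang, T., and Gu, Q. Continuous and discrete-time accelerated stochastic mirror descent for strongly convex functions. In *ICML*, 2018.

Zhu, Z., Zhang, Y., and Xia, Y. Minimax strong duality and sharp convex-hull limits for the projected subgradient method. arXiv:2611.36204, 2026.
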